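\documentclass[11pt, a4paper]{article}

\title{Inner-iteration preconditioning with averaged SOR sweeps:\\
beyond the square-root limit of SSOR\\
for nonlocal and tomographic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern, cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
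\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Ca}{\mathbf{C}_{\mathrm{a}}}
\newcommand{\Cs}{\mathbf{C}_{\mathrm{s}}}
\newcommand{\kJ}{\kappa_{\mathrm{J}}}

\begin{document}
\maketitle

\begin{abstract}
Inner iterations for the conjugate gradient (CG) and minimal residual (MINRES) methods require a symmetric splitting, and successive overrelaxation (SOR) is usually replaced by its symmetric version, SSOR, for this purpose.
We show that, for every symmetric positive definite matrix of order $n \geq 2$ and every relaxation parameter $\omega \in (0,2)$, one SSOR step leaves a condition number of at least $c \sqrt{\kappa} / \log n$, where $\kappa$ is the condition number after diagonal scaling.
This limit does not hold if the forward and backward sweeps are averaged instead of composed.
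For piecewise constant Galerkin discretizations of $(-\Delta)^{\alpha/2}$, $0 < |\alpha| < 1$, on arbitrary lexicographically ordered tensor-product meshes, averaging with $\omega = 2$ gives a condition number bounded in terms of $\alpha$ and the dimension alone.
In one dimension the bound is $\sec^2 (\pi \alpha / 2)$, whereas for $0 < \alpha \leq 1/2$ and uniform meshes CG needs at least $c \kappa^{1/4}$ SSOR steps in the worst case, for any $\omega \in (0,2)$ and any number of inner iterations.
On suitably ordered quasi-uniform meshes, we obtain polylogarithmic bounds for the single-layer operator on polyhedral surfaces and for least squares problems with a stably sampled X-ray transform.
A polylogarithmic bound also holds for the rank-deficient minimum-norm problem of parallel-beam tomography with polynomial images and equally spaced views.

\smallskip
\noindent \textbf{Keywords:} Inner-iteration preconditioning, SSOR method, Fractional Laplacian, Integral equations of the first kind, Least squares problems.

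\noindent \textbf{AMS subject classifications:} 65F08, 65F10, 65F20, 65R20.
\end{abstract}

\section{Introduction.}
Let a linear system
\begin{align}
	\bA \mathbf{x} = \mathbf{b}
	\label{eq:sys}
\end{align}
be given, where $\bA \in \R^{n \times n}$ is symmetric and positive semidefinite (SPSD) with positive diagonal entries, and $\mathbf{b}$ lies in the range $\mathcal{R}(\bA)$.
The conjugate gradient (CG) and minimal residual (MINRES) methods solve \eqref{eq:sys} with a fixed number of vectors in memory, provided that the preconditioner is symmetric and positive definite (SPD).

One such preconditioner consists of $\ell$ steps of a stationary method with a symmetric splitting matrix $\bC^{-1}$, started from zero.
Its matrix is $\bC^{(\ell)} = \sum_{i=0}^{\ell-1} (\bI - \bC \bA)^i \bC$.
Adams \cite{Adams} determined when $\bC^{(\ell)}$ is SPD for an SPD matrix $\bA$.
Morikuni \cite{Morikuni} extended this to singular systems, and hence to the CGLS, LSQR, LSMR, CGNE, and MRNE methods for rank-deficient problems.
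If $\bC^{(\ell)}$ is SPD and the nonzero eigenvalues of $\bC^{(\ell)} \bA$ lie in $[1/\eta, 1]$, then the CG errors satisfy
\begin{align}
	\| \be_k \|_{\bA} \leq 2 \left( \frac{\sqrt{\eta} - 1}{\sqrt{\eta} + 1} \right)^k \| \be_0 \|_{\bA},
	\label{eq:CG}
\end{align}
and the MINRES residuals satisfy the same bound in the $\bC^{(\ell)}$-norm \cite{Kaasschieter, Morikuni}.
Thus, $O(\sqrt{\eta} \log (2/\varepsilon))$ iterations give a reduction by $\varepsilon \in (0,1)$.

Write $\bA = \bL + \bD + \bL^\T$ with $\bD$ diagonal and $\bL$ strictly lower triangular.
The splitting matrix $\bM = \omega^{-1} \bD + \bL$ of successive overrelaxation (SOR) is not symmetric.
SOR inner iterations are therefore combined with GMRES, whose storage grows with the iteration count \cite{MH2013, MH2015}.
For CG and MINRES, one normally composes a forward and a backward sweep, which gives symmetric SOR (SSOR).
One can also apply both sweeps to the same residual and add the results.
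The two preconditioners are
\begin{align}
	\Cs = \frac{2 - \omega}{\omega} \, \bM^{-\T} \bD \bM^{-1}
	\qquad \text{and} \qquad
	\Ca = \frac{1}{4} \left( \bM^{-1} + \bM^{-\T} \right),
	\label{eq:two}
\end{align}
and each costs two triangular solves.
We call the second one averaged SOR.
The factor $1/4$ is a normalization.

Let $\kappa(\cdot)$ denote the ratio of the largest to the smallest positive eigenvalue, and put $\kJ = \kappa(\bD^{-1} \bA)$.
Under a condition on $\bL$, a suitable $\omega$ gives $\kappa(\Cs \bA) = O(\sqrt{\kJ})$ \cite{AxelssonBarker}.
This square root is the classical benchmark for preconditioning by point relaxation.
Holst and Vandewalle \cite{HolstVandewalle} argued, from norm inequalities and experiments, that symmetrization carries a penalty.
We ask how large the penalty can be for SOR, and whether short recurrences make it unavoidable.
Our answers, all in exact arithmetic, are as follows.

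\begin{enumerate}
	\item For every SPD matrix, in any ordering, and every $\omega \in (0,2)$, we have $\kappa(\Cs \bA) \geq \sqrt{\kJ} / [36 (4 + \log_2 n)]$.
	With both parameters optimized, the condition number for averaged SOR exceeds that for SSOR by at most a factor $O(\log n)$ (Theorem~\ref{th:limit}).
	\item Discretize $(-\Delta)^{\alpha/2}$, $0 < |\alpha| < 1$, by the Galerkin method with piecewise constants on any lexicographically ordered set of cells of a tensor-product mesh in $\R^d$.
	Then $\kappa(\Ca \bA)$ with $\omega = 2$ is bounded by an explicit constant depending only on $\alpha$ and $d$ (Theorem~\ref{th:tensor}).
	The mesh may be arbitrarily graded and anisotropic.
	\item On unstructured quasi-uniform meshes of size $h$, ordered along one direction, any $\omega \in [1,2]$ gives $\kappa(\Ca \bA) = O(1)$ for $-1 < \alpha < 0$, and $O(|\log h|^2)$ for $\alpha = -1$, $d \geq 2$.
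	The bound $O(|\log h|^6)$ holds for all matrices spectrally equivalent to these, and for the single-layer operator on polyhedral surfaces ordered face by face (Theorems~\ref{th:quasi}--\ref{th:bem}).
	\item For $d = 1$, uniform meshes, and $0 < \alpha \leq 1/2$, CG and MINRES need at least $c \kJ^{1/4}$ SSOR steps in total to halve the energy error in the worst case, for any $\omega \in (0,2)$ and $\ell$ (Theorem~\ref{th:steps}).
	A bounded number of averaged steps suffices.
\end{enumerate}

Hence, the penalty of SSOR can be a power of the condition number, and it can be avoided without giving up short recurrences.
We obtain the same separation of condition numbers for two tomographic problems, one of which is rank deficient.

The averaging device is not new.
It appears in multisplitting and arithmetic mean methods \cite{White, RuggieroGalligani} and as a way to symmetrize a general preconditioner \cite{Ayuso}.
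The constant $\gamma$ that we use below is the one that governs the method of Concus, Golub, and Widlund \cite{Widlund}.
Our starting point in one dimension, Lemma~\ref{lm:line}, is a form of the known coercivity of one-sided fractional derivatives \cite{ErvinRoop}.
Uniform preconditioners for nonlocal operators are also known.
They use an operator of opposite order \cite{SteinbachWendland, Gimperlein} or a mesh hierarchy \cite{Borthagaray}, and for $\alpha = -1$ the former avoid our logarithms.
On uniform grids, fast transforms can be used as well \cite{Barakitis}.
What is new here, to our knowledge, is that two triangular solves with the given matrix suffice, and that for $|\alpha| < 1$ they do so without any shape regularity.

Section~\ref{sec:general} compares the two splittings for general matrices, and Section~\ref{sec:nonlocal} treats nonlocal operators.
Sections~\ref{sec:LS} and \ref{sec:minnorm} deal with least squares and minimum-norm solution problems, respectively.
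Section~\ref{sec:conc} states what remains open.

\section{Two symmetric splittings from the SOR method.} \label{sec:general}
Put
\begin{align*}
	\sigma = \frac{2}{\omega} - 1, \qquad \bS = \bA + \sigma \bD, \qquad \bK = \bL - \bL^\T,
\end{align*}
so that $\bM = (\bS + \bK)/2$ and $\bK^\T = - \bK$.
Let $\lambda_{\min}^+$ denote the smallest positive eigenvalue, and let $\preceq$ denote the semidefinite order.
From now on,
\begin{align*}
	\eta = \frac{1}{\lambda_{\min}^+ (\Ca \bA)}, \qquad
	\gamma = \| \bA^{-\frac12} \bK \bA^{-\frac12} \|_2 = \max_{\bu, \bv \neq \mathbf{0}} \frac{|\bu^\T \bK \bv|}{\| \bu \|_{\bA} \| \bv \|_{\bA}},
\end{align*}
where $\gamma$ is defined for SPD matrices only.
These quantities and the spectra of $\Ca \bA$ and $\Cs \bA$ do not change under symmetric diagonal scaling.
Hence, we may take $\bD = \bI$ when convenient.

\subsection{Definiteness and bounds for averaged SOR.}

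\begin{theorem} \label{th:avg}
Let $\omega \in (0,2)$, or let $\omega = 2$ and $\bA$ be SPD.
Then, the following hold.
\begin{enumerate}
	\item For all $\ell \in \mathbb{N}$, $\Ca^{(\ell)}$ is SPD and the nonzero eigenvalues of $\Ca^{(\ell)} \bA$ lie in $[1/\eta, 1]$.
	\item $4 \Ca = \Cs + \bM^{-\T} \bA \bM^{-1}$. In particular, $\eta \leq 4 / \lambda_{\min}^+ (\Cs \bA)$ for $\omega < 2$.
	\item If $\bA$ is SPD, then
	\begin{align}
		\gamma \leq \eta \leq 1 + \gamma^2 + \frac{\sigma}{\lambda_{\min} (\bD^{-1} \bA)}.
		\label{eq:eta}
	\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
The matrix $\bS = \bM + \bM^\T$ is SPD, and $4 \Ca = \bM^{-\T} \bS \bM^{-1} = \bM^{-1} \bS \bM^{-\T}$.
Hence, $\Ca$ is SPD and
\begin{align}
	\Ca^{-1} = (\bS + \bK)^\T \bS^{-1} (\bS + \bK) = \bS + \bK^\T \bS^{-1} \bK \succeq \bA.
	\label{eq:split}
\end{align}
Thus, $\bX = \Ca^{1/2} \bA \Ca^{1/2}$ has its spectrum in $[0,1]$, and $\Ca^{(\ell)} = \Ca^{1/2} \sum_{i<\ell} (\bI - \bX)^i \Ca^{1/2}$ is SPD.
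An eigenvalue $\lambda$ of $\Ca \bA$ gives the eigenvalue $1 - (1-\lambda)^\ell \in [\lambda, 1]$ of $\Ca^{(\ell)} \bA$.
This proves the first statement.

The identity in the second statement follows from $\bS = \sigma \bD + \bA$.
Write $\bA = \bF^\T \bF$ with $\bF$ of full row rank.
For an SPD matrix $\bC$, the nonzero eigenvalues of $\bC \bA$ are the eigenvalues of $\bF \bC \bF^\T$, which are monotone in $\bC$.
This gives the bound on $\eta$.

If $\bA$ is SPD, then $\eta$ is the smallest number with $\Ca^{-1} \preceq \eta \bA$.
The upper bound in \eqref{eq:eta} follows from \eqref{eq:split} and $\bK^\T \bS^{-1} \bK \preceq \bK^\T \bA^{-1} \bK \preceq \gamma^2 \bA$.
Conversely, \eqref{eq:split} gives $\bS \preceq \eta \bA$, and so $\bK^\T \bA^{-1} \bK \preceq \eta \bK^\T \bS^{-1} \bK \preceq \eta^2 \bA$.
\end{proof}

By \eqref{eq:eta}, a family of SPD matrices has bounded $\eta$ for some choice of parameters if and only if it has bounded $\gamma$.
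In that case, $\omega = 2$ is such a choice.

\begin{remark} \label{rem:forward}
The same constant controls the forward sweep alone.
The splitting matrix $\bD + 2 \bL = \bA + \bK$ defines an accelerated overrelaxation method \cite{Hadjidimos}.
With the skew-symmetric matrix $\bX = \bA^{-1/2} \bK \bA^{-1/2}$, its iteration matrix has the $\bA$-norm $\| \bX (\bI + \bX)^{-1} \|_2 = \gamma / \sqrt{1 + \gamma^2}$.
Hence, GMRES in the $\bA$-inner product, preconditioned from the left by one forward sweep with $\omega = 2$, converges at least at this rate.
\end{remark}

\subsection{Triangular truncation.}
The bisection argument below is standard (cf.\ \cite{Oswald}).
For a set $I$ of indices, $\bu_I$ denotes $\bu$ with the entries outside $I$ set to zero.

\begin{lemma} \label{lm:bisect}
For every symmetric matrix $\bA$, we have $\| \bK \|_2 \leq \lceil \log_2 n \rceil \| \bA \|_2$.
If $\bA$ is SPD and
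\begin{align}
	\sum_I \| \bu_I \|_{\bA}^2 \leq \Lambda \| \bu \|_{\bA}^2
	\label{eq:local}
\end{align}
for all $\bu$ and all partitions into sets $I$ of consecutive indices, then $\gamma \leq \Lambda \lceil \log_2 n \rceil$ and $\lambda_{\min} (\bD^{-1} \bA) \geq 1/\Lambda$.
\end{lemma}
\begin{proof}
Bisect $\{1, \dots, n\}$ repeatedly.
Each pair of distinct indices is separated at exactly one of $\lceil \log_2 n \rceil$ levels.
A level contributes $\sum (\bu_{I'}^\T \bA \bv_I - \bu_I^\T \bA \bv_{I'})$ to $\bu^\T \bK \bv$, where $I$ and $I'$ run over the first and second halves of the sets bisected at that level.
By the Cauchy--Schwarz inequality, this sum is at most $\| \bA \|_2 \| \bu \|_2 \| \bv \|_2$ in modulus, and at most $\Lambda \| \bu \|_{\bA} \| \bv \|_{\bA}$ under \eqref{eq:local}.
The partition into singletons gives $\bD \preceq \Lambda \bA$.
\end{proof}

Put $\theta_n = 4 + \log_2 n$.
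The next lemma is a perturbation bound for Cholesky factors of a known type (cf.\ \cite{Edelman}).

\begin{lemma} \label{lm:chol}
If $\bW$ is lower triangular with nonnegative diagonal and $\| \bW \|_2 \leq 1$, then $\| \bI - \bW \|_2 \leq \theta_n \| \bI - \bW \bW^\T \|_2$.
\end{lemma}
\begin{proof}
Put $\bX = \bI - \bW \bW^\T \succeq 0$.
If $\| \bX \|_2 > 1/2$, use $\| \bI - \bW \|_2 \leq 2$.
Otherwise, let $\bW_t$ be the Cholesky factor of $\bI - t \bX$, $0 \leq t \leq 1$, so that $\bW_0 = \bI$ and $\bW_1 = \bW$.
Differentiation shows that the lower triangular matrix $\mathbf{Y} = \bW_t^{-1} \dot{\bW}_t$ satisfies $\mathbf{Y} + \mathbf{Y}^\T = - \bW_t^{-1} \bX \bW_t^{-\T}$.
The right-hand side has norm at most $2 \| \bX \|_2$.
By Lemma~\ref{lm:bisect}, $\| \dot{\bW}_t \|_2 \leq \| \mathbf{Y} \|_2 \leq (1 + \lceil \log_2 n \rceil) \| \bX \|_2$.
Integrate over $t$.
\end{proof}

\subsection{The square-root limit of SSOR.}

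\begin{theorem} \label{th:limit}
Let $\bA$ be SPD, and let $\kappa_{\mathrm{s}}$ and $\kappa_{\mathrm{a}}$ be the infima of $\kappa(\Cs \bA)$ and $\kappa(\Ca \bA)$ over $\omega \in (0,2)$.
Then,
\begin{align}
	\frac{\max \{ \sqrt{\kJ}, \, \kappa_{\mathrm{a}} \}}{36 \, \theta_n} \leq \kappa_{\mathrm{s}} \leq 2 \sqrt{\kJ \, \eta},
	\label{eq:limit}
\end{align}
where $\eta$ may be taken at any $\omega \in (0,2]$.
Moreover, $\kappa(\Cs^{(\ell)} \bA) \geq \kappa_{\mathrm{s}} / \ell$ for all $\ell \in \mathbb{N}$ and $\omega \in (0,2)$.
\end{theorem}
\begin{proof}
Let $\bD = \bI$, fix $\omega \in (0,2)$, and let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\bA$.
The matrix $\Cs \bA$ is similar to
\begin{align}
	\bB = \sigma \bM^{-1} \bA \bM^{-\T} = \bI - \bW \bW^\T, \qquad \bW = \bI - \sigma \bM^{-1}.
	\label{eq:B}
\end{align}
Hence, $\| \bB \|_2 \leq 1$ and $\| \bW \|_2 \leq 1$.
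The matrix $\bW$ is lower triangular with diagonal entries $\omega - 1$.
We have
\begin{align}
	\lambda_{\min} (\bB) = \min_{\bu \neq \mathbf{0}} \frac{\sigma \, \bu^\T \bA \bu}{\| \bM^\T \bu \|_2^2}.
	\label{eq:rayleigh}
\end{align}
A unit eigenvector of $\bA$ with eigenvalue $\lambda$ satisfies $\| \bM^\T \bu \|_2 \geq \bu^\T \bM^\T \bu = (\sigma + \lambda)/2$.
Therefore,
\begin{align}
	\lambda_{\min} (\bB) \leq 4 \min \{ \lambda_- / \sigma, \, \sigma / \lambda_+ \} \leq 4 / \sqrt{\kJ}.
	\label{eq:bottom}
\end{align}

Primes will refer to a second parameter $\omega' \in (0,2)$.
We claim that either
\begin{center}
(a) $\kJ \leq 9 \kappa(\bB)$, \quad or \quad (b) $\| \bB' \|_2 \geq 1/\theta_n$ and $\kappa(\bB') \leq 9 \kappa(\bB)$ for some $\omega'$.
\end{center}
If $\| \bB \|_2 \geq 1/\theta_n$, then (b) holds with $\omega' = \omega$.
So assume $\| \bB \|_2 < 1/\theta_n$.

If $\omega \leq 1$, then Lemma~\ref{lm:chol} for $-\bW$ gives $\| \bI - \frac{\sigma}{2} \bM^{-1} \|_2 \leq 1/2$.
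Thus, $\| \bM \|_2 \| \bM^{-1} \|_2 \leq 3$ and (a) holds.

If $\omega > 1$, then Lemma~\ref{lm:chol} for $\bW$ gives $\sigma \| \bM^{-1} \|_2 < 1$.
At the parameter value $1$, this quantity is at least $1$.
By continuity, $\sigma' \| \bM'^{-1} \|_2 = 1$ for some $\omega' \in [1, \omega)$, and Lemma~\ref{lm:chol} gives $\| \bB' \|_2 \geq 1/\theta_n$.
The matrix $\bX = \bM'^{-1} \bM = \bI - \frac{\sigma' - \sigma}{2} \bM'^{-1}$ satisfies $\| \bI - \bX \|_2 \leq 1/2$, and $\bB' = (\sigma'/\sigma) \bX \bB \bX^\T$.
Hence, (b) holds.

Both $\kappa(\Ca \bA)$ and $\kappa(\Cs \bA)$ tend to $\kJ$ as $\omega \to 0$, so that $\kappa_{\mathrm{a}}, \kappa_{\mathrm{s}} \leq \kJ$.
In case (a), we obtain $\max \{ \sqrt{\kJ}, \kappa_{\mathrm{a}} \} \leq 9 \kappa(\bB)$.
In case (b), \eqref{eq:bottom} and Theorem~\ref{th:avg} give $\max \{ \sqrt{\kJ}, \kappa_{\mathrm{a}} \} \leq 4 / \lambda_{\min} (\bB') \leq 36 \theta_n \kappa(\bB)$.
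This proves the lower bound.

For the upper bound, we may assume $\eta \leq \kJ$, since $\kappa_{\mathrm{s}} \leq \kJ$.
Put $\bR = (\bA + \bK)/2$ and $b = \| \bR^\T \bA^{-1/2} \|_2$.
Since $\| \bM'^\T \bu \|_2^2 = \frac{\sigma'^2}{4} \| \bu \|_2^2 + \frac{\sigma'}{2} \| \bu \|_{\bA}^2 + \| \bR^\T \bu \|_2^2$, the choice $\sigma' = 2 b \sqrt{\lambda_-}$ in \eqref{eq:rayleigh} gives the classical bound $\kappa_{\mathrm{s}} \leq \frac12 + b / \sqrt{\lambda_-}$ \cite{AxelssonBarker}.
From \eqref{eq:split}, we have $\sigma \leq \eta \lambda_- \leq \lambda_+$ and $\bK^\T \bK \preceq (\sigma + \lambda_+) \eta \bA \preceq 2 \lambda_+ \eta \bA$.
Hence, $b \leq \frac12 (1 + \sqrt{2}) \sqrt{\lambda_+ \eta}$, and the upper bound follows.

The last statement follows from $\lambda \leq 1 - (1-\lambda)^\ell \leq \ell \lambda$ on $[0,1]$.
\end{proof}

\section{Preconditioning for nonlocal operators.} \label{sec:nonlocal}
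Let $0 < |\alpha| < 1$ and $d \geq 1$, or let $\alpha = -1$ and $d \geq 2$.
By a step function, we mean a finite linear combination of indicator functions of bounded convex polytopes in $\R^d$.
With $k(z) = |z|^{-d-\alpha}$, define
\begin{align*}
	E_\alpha (u,v) =
	\begin{cases}
		\displaystyle \iint k(x-y) \, u(x) v(y) \, dx \, dy, & \alpha < 0, \\[2ex]
		\displaystyle \frac12 \iint k(x-y) \, [u(x) - u(y)] [v(x) - v(y)] \, dx \, dy, & \alpha > 0.
	\end{cases}
\end{align*}
These are the forms of the Riesz potential and of the integral fractional Laplacian.
In terms of the unitary Fourier transform,
\begin{align}
	\| u \|_\alpha^2 := E_\alpha (u,u) = c_{d,\alpha} \int |\xi|^\alpha |\hat{u}(\xi)|^2 \, d\xi,
	\label{eq:fourier}
\end{align}
where $c_{d,\alpha} > 0$ is continuous in $\alpha \in [-1,0)$ if $d \geq 2$.

For nonoverlapping cells $T_1, \dots, T_n$, the Galerkin matrix $\bA = (E_\alpha (1_{T_i}, 1_{T_j}))$ is SPD.
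We identify $\bu \in \R^n$ with $u = \sum_i u_i 1_{T_i}$, so that $\| \bu \|_{\bA} = \| u \|_\alpha$.
The letters $c$ and $C$ denote positive constants that may change from line to line.
For $|\alpha| < 1$, put
\begin{align*}
	t_\alpha = \tan (\pi |\alpha| / 2).
\end{align*}

\subsection{One-sided kernels.}
Passing from $\bA$ to $\bK$ multiplies the kernel by a sign.
For $|\alpha| < 1$, this does not change the order of the operator.

\begin{lemma} \label{lm:line}
Let $d = 1$ and $0 < |\alpha| < 1$.
For step functions $u$ and $v$, the form
\begin{align*}
	J_\alpha (u,v) = \iint_{s > t} \frac{u(s) v(t) - u(t) v(s)}{(s-t)^{1+\alpha}} \, ds \, dt
\end{align*}
satisfies $|J_\alpha (u,v)| \leq t_\alpha \| u \|_\alpha \| v \|_\alpha$.
\end{lemma}
\begin{proof}
By Plancherel's theorem,
\begin{align}
	\int [u(t+r) v(t) - u(t) v(t+r)] \, dt = \int 2 \mathrm{i} \sin (r \xi) \, \hat{u}(\xi) \overline{\hat{v}(\xi)} \, d\xi.
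	\label{eq:sine}
\end{align}
Multiply by $r^{-1-\alpha}$ and integrate over $r > 0$.
The integrals may be interchanged by dominated convergence, because $|\int_a^b r^{-1-\alpha} \sin (r\xi) \, dr| \leq C |\xi|^\alpha$ for all $0 < a < b$.
Thus, the symbol of $J_\alpha$ has modulus
\begin{align*}
	2 \left| \int_0^\infty r^{-1-\alpha} \sin (r \xi) \, dr \right| = 2 |\Gamma(-\alpha)| \sin (\pi |\alpha| / 2) \, |\xi|^\alpha.
\end{align*}
The symbol of $E_\alpha$ is $2 \int_0^\infty r^{-1-\alpha} \cos (r\xi) \, dr$ for $\alpha < 0$ and $2 \int_0^\infty r^{-1-\alpha} [1 - \cos (r\xi)] \, dr$ for $\alpha > 0$.
Both equal $2 |\Gamma(-\alpha)| \cos (\pi \alpha / 2) |\xi|^\alpha$.
\end{proof}

For $\alpha < 0$, we pass to higher dimensions by integrating over lines.
Parametrize a line by $X(s) = z + s \vartheta$, where $\vartheta$ lies in a hemisphere and $z \perp \vartheta$, and put $dX = dz \, d\vartheta$.
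Polar coordinates give
\begin{align}
	\iint \Phi(x,y) \, k(x-y) \, dx \, dy = \int \! \iint \Phi(X(s), X(t)) \, |s-t|^{-1-\alpha} \, ds \, dt \, dX.
	\label{eq:lines}
\end{align}
The second estimate below rests on the classical fact that intervals are multipliers of Sobolev spaces of order less than $1/2$ \cite{Strichartz}.
We include a proof to obtain a constant independent of the partition.

\begin{lemma} \label{lm:neg}
Let $-1 < \alpha < 0$, and let $u$ and $v$ be step functions on $\R^d$.
For $1 \leq q \leq d$ and every finite partition of $\R^d$ into convex polyhedra $Q$,
\begin{align}
	\left| \iint \sgn (x_q - y_q) \, k(x-y) \, u(x) v(y) \, dx \, dy \right| & \leq t_\alpha \| u \|_\alpha \| v \|_\alpha, \label{eq:sign} \\
	\sum_Q \| 1_Q u \|_\alpha^2 & \leq 8 (1 + t_\alpha)^2 \| u \|_\alpha^2. \label{eq:cut}
\end{align}
\end{lemma}
\begin{proof}
On almost every line, $u$ and $v$ are step functions, $\sgn (x_q - y_q) = \pm \sgn (s-t)$, and the sets $Q$ form a partition into intervals.
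By \eqref{eq:lines} and the Cauchy--Schwarz inequality, it suffices to treat $d = 1$.
Then, \eqref{eq:sign} is Lemma~\ref{lm:line}.

For \eqref{eq:cut}, put $\beta = -\alpha$.
Split a step function $g$ at a point into its left and right parts $g_-$ and $g_+$.
The definitions give $J_\beta (g_+, g_-) = - E_\beta (g_+, g_-)$ and $J_\beta (g_+, g_+) = 0$.
Hence,
\begin{align*}
	\| g_+ \|_\beta^2 = E_\beta (g_+, g) + J_\beta (g_+, g) \leq (1 + t_\alpha) \| g_+ \|_\beta \| g \|_\beta.
\end{align*}
It follows that $\| 1_Q g \|_\beta \leq 2 (1 + t_\alpha) \| g \|_\beta$ for every interval $Q$.

Take a step function $g_Q$ for each $Q$, and put $w_Q = 1_Q g_Q$.
For fixed $s$ and $t$, at most two of the differences $w_Q (s) - w_Q (t)$ are nonzero.
Therefore,
\begin{align*}
	\Big\| \sum_Q w_Q \Big\|_\beta^2 \leq 2 \sum_Q \| w_Q \|_\beta^2 \leq 8 (1 + t_\alpha)^2 \sum_Q \| g_Q \|_\beta^2.
\end{align*}
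By \eqref{eq:fourier}, the norms $\| \cdot \|_\alpha$ and $\| \cdot \|_\beta$ are dual up to a fixed factor.
Step functions are dense for $\| \cdot \|_\beta$, since $\beta < 1$.
Now, \eqref{eq:cut} follows on taking the supremum of $\sum_Q \int (1_Q u) g_Q = \int u \sum_Q w_Q$ subject to $\sum_Q \| g_Q \|_\beta^2 \leq 1$.
\end{proof}

\subsection{Tensor-product meshes.}
Partition each coordinate axis into finitely many intervals of arbitrary lengths.
Let $T_1, \dots, T_n$ be any of the bounded product cells, numbered lexicographically with the first coordinate as the most significant.
The following is our main result.

\begin{theorem} \label{th:tensor}
Let $0 < |\alpha| < 1$.
On every such mesh,
\begin{align*}
	\gamma \leq
	\begin{cases}
		d \, t_\alpha, & \alpha > 0, \\
		t_\alpha + 8 (d-1) \, t_\alpha (1 + t_\alpha)^2, & \alpha < 0.
	\end{cases}
\end{align*}
Hence, for $\omega = 2$ and all $\ell \in \mathbb{N}$, $\kappa(\Ca^{(\ell)} \bA) \leq \eta \leq 1 + \gamma^2$ is bounded independently of the mesh.
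For $d = 1$, we have $\eta \leq \sec^2 (\pi \alpha / 2)$.
\end{theorem}
\begin{proof}
The off-diagonal entries of $\bA$ are $- \sgn (\alpha) \iint_{T_i \times T_j} k(x-y) \, dx \, dy$, and these integrals are finite.
Group the pairs $i \neq j$ by the first coordinate $q$ in which the intervals of $T_i$ and $T_j$ differ.
In this group, $\sgn (i-j) = \sgn (x_q - y_q)$ on $T_i \times T_j$.

Write $x = (x', s)$ and $y = (y', t)$, where $s = x_q$ and $t = y_q$.
Let $\chi_q (x', y')$ be $1$ if $x_p$ and $y_p$ lie in the same interval for all $p < q$, and $0$ otherwise.
Since $k$ is even in each coordinate, $\bu^\T \bK \bv = - \sgn (\alpha) \sum_{q=1}^d I_q$, where
\begin{align*}
	I_q = \iint \chi_q \iint_{s > t} [u(x',s) v(y',t) - u(x',t) v(y',s)] \, k(x' - y', s-t) \, ds \, dt \, dx' \, dy'.
\end{align*}
We need not exclude $s$ and $t$ in the same interval, because the bracket vanishes there.
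For $d = 1$, Lemma~\ref{lm:line} completes the estimate of $\gamma$.
Let $d \geq 2$.

Assume $\alpha > 0$, and put $m(z', \xi) = 2 \int_0^\infty k(z', r) \sin (r \xi) \, dr$.
Since $k(z', r)$ decreases in $r > 0$, the function $m(z', \xi)$ has the sign of $\xi$ for every $z' \neq 0$.
Also, $\int k(z', r) \, dz' = c' r^{-1-\alpha}$ with a constant $c'$.
The integrals evaluated in Lemma~\ref{lm:line} therefore give
\begin{align*}
	\int |m(z', \xi)| \, dz' = 2 c' \left| \int_0^\infty \frac{\sin (r\xi)}{r^{1+\alpha}} \, dr \right| = t_\alpha \int [1 - \cos (z_q \xi)] \, k(z) \, dz = t_\alpha c_{d,\alpha} |\xi|^\alpha.
\end{align*}
Let a tilde denote the Fourier transform in the $q$th variable.
Using \eqref{eq:sine}, $|\chi_q| \leq 1$, and Young's inequality in the other variables, we obtain
\begin{align*}
	|I_q| \leq t_\alpha c_{d,\alpha} \int |\xi|^\alpha \| \tilde{u}(\cdot, \xi) \|_{L^2} \| \tilde{v}(\cdot, \xi) \|_{L^2} \, d\xi \leq t_\alpha \| u \|_\alpha \| v \|_\alpha.
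\end{align*}
The last step uses \eqref{eq:fourier} and the fact that one component of a frequency vector is at most its length.
Summation over $q$ gives $\gamma \leq d \, t_\alpha$.

Assume $\alpha < 0$.
Let $Q$ run over the products of grid intervals in the first $q-1$ coordinates with $\R^{d-q+1}$.
Then, $I_q$ is the sum over $Q$ of the integrals in \eqref{eq:sign} for $1_Q u$ and $1_Q v$.
Hence, $|I_q| \leq t_\alpha \sum_Q \| 1_Q u \|_\alpha \| 1_Q v \|_\alpha$.
For $q = 1$ the only set is $Q = \R^d$, and for $q > 1$ we apply \eqref{eq:cut}.
This gives the bound on $\gamma$.

The remaining statements follow from Theorem~\ref{th:avg} with $\sigma = 0$.
\end{proof}

For example, if $d = 1$ and $\alpha = \pm 1/2$, then the preconditioned condition number is at most $2$ on every mesh.

\subsection{Unstructured meshes.} \label{sec:quasi}
Let $-1 \leq \alpha < 0$, with $d \geq 2$ if $\alpha = -1$, and put $\beta = -\alpha$.
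Let $0 < h \leq 1/2$ and $\rho > 0$.
Assume that the cells are nonoverlapping convex polytopes in the unit ball, and that $T_i$ has diameter at most $h$ and contains a ball with center $p_i$ and radius $\rho h$.
Number the cells so that the first coordinate of $p_i$ is nondecreasing.
Put
\begin{align*}
	l_h = 1 \quad \text{for } \alpha > -1, \qquad l_h = |\log h| \quad \text{for } \alpha = -1.
\end{align*}

\begin{theorem} \label{th:quasi}
On such a mesh, $\gamma \leq C l_h$, and $\eta \leq C l_h^2$ for all $\omega \in [1,2]$.
Here, $C$ depends only on $d$, $\alpha$, and $\rho$.
\end{theorem}
\begin{proof}
Fix a nonzero smooth function $\psi \geq 0$ supported in the unit ball, and put $g(x) = \sum_i u_i \psi ((x - p_i) / (\rho h))$.
Then, $\int u g \geq c \| u \|_{L^2}^2$.
From $|\xi|^\beta \leq h^{-\beta} (1 + h^2 |\xi|^2)$, we get $\int |\xi|^\beta |\hat{g}|^2 \leq C h^{-\beta} \| u \|_{L^2}^2$.
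The Cauchy--Schwarz inequality yields the inverse inequality
\begin{align}
	h^\beta \| u \|_{L^2}^2 \leq C \| u \|_\alpha^2.
	\label{eq:inverse}
\end{align}
The $i$th diagonal entry of $\bA$ is at most $C h^\beta |T_i|$.
Hence, $\lambda_{\min} (\bD^{-1} \bA) \geq c$, and by \eqref{eq:eta} it suffices to bound $\gamma$.

Let $J(u,v)$ be the integral in \eqref{eq:sign} with $q = 1$.
On $T_i \times T_j$, we have $\sgn (i-j) = \sgn (x_1 - y_1)$ whenever $|x_1 - y_1| > 2h$.
Moreover,
\begin{align}
	\int_{|z_1| \leq 2h, \, |z| \leq 2} k(z) \, dz \leq C h^\beta + C h \int_h^2 r^{\beta-2} \, dr \leq C h^\beta l_h.
	\label{eq:slab}
\end{align}
Young's inequality and \eqref{eq:inverse} give $|\bu^\T \bK \bv - J(u,v)| \leq C l_h \| u \|_\alpha \| v \|_\alpha$.
For $\alpha > -1$, \eqref{eq:sign} completes the proof.

Let $\alpha = -1$.
By \eqref{eq:lines}, $J$ is an integral of one-dimensional forms with the kernels $\pm \sgn (s-t)$.
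We may truncate these kernels to $|s-t| \leq 2$, and their Fourier transforms are then at most $C / (1 + |\tau|)$ in modulus at frequency $\tau$.
Hence, $|J(u,v)|^2 \leq C N(u) N(v)$, where
\begin{align*}
	N(u) = \int |\hat{u}(\xi)|^2 \int \frac{d\vartheta}{1 + |\vartheta \cdot \xi|} \, d\xi \leq C \int \frac{\log (2 + |\xi|)}{|\xi|} |\hat{u}(\xi)|^2 \, d\xi.
\end{align*}
The region $|\xi| \leq 1/h$ contributes at most $C l_h \| u \|_{-1}^2$, and its complement at most $C h l_h \| u \|_{L^2}^2$.
By \eqref{eq:inverse}, $N(u) \leq C l_h \| u \|_{-1}^2$.
\end{proof}

If the cells cover a fixed positive volume, then the Rayleigh quotient of the vector of ones gives $\kJ \geq c h^{-\beta}$.
Since $n \leq C h^{-d}$, Theorem~\ref{th:limit} shows that
\begin{align}
	\kappa(\Cs^{(\ell)} \bA) \geq \frac{c \, h^{-\beta/2}}{\ell \, |\log h|} \quad \text{for all } \omega \in (0,2) \text{ and all orderings}.
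	\label{eq:ssorh}
\end{align}

At the cost of further logarithms, the precise entries of the matrix do not matter.

\begin{theorem} \label{th:equiv}
Let $\bA_0$ be a Galerkin matrix as in Theorem~\ref{th:quasi}, and let $\bA$ be any symmetric matrix with $c_1 \bA_0 \preceq \bA \preceq c_2 \bA_0$, where $c_1 > 0$.
Then, averaged SOR formed from $\bA$ satisfies $\eta \leq C l_h^4 |\log h|^2$ for all $\omega \in [1,2]$.
Here, $C$ depends only on $d$, $\alpha$, $\rho$, and $c_2 / c_1$.
\end{theorem}
\begin{proof}
We show \eqref{eq:local} for $\bA_0$ with $\Lambda = C l_h^2$.
It then holds for $\bA$ with $c_2 \Lambda / c_1$, and Lemma~\ref{lm:bisect} and \eqref{eq:eta} give the theorem.

Let $I_1, \dots, I_N$ be a partition into sets of consecutive indices, in increasing order, and let $U_j$ be the union of the cells with indices in $I_j$.
For $j < N$, let $a_j$ be the first coordinate of $p_i$ for the last $i \in I_j$, and put $a_0 = -\infty$ and $a_N = \infty$.
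Define $Q_j = \{ x : a_{j-1} < x_1 \leq a_j \}$ and $w_j = (1_{U_j} - 1_{Q_j}) u$.
Then, $w_j$ is supported within distance $h$ of the hyperplanes $x_1 = a_{j-1}$ and $x_1 = a_j$, and $\sum_j \| w_j \|_{L^2}^2 \leq 2 \| u \|_{L^2}^2$.
By \eqref{eq:slab} and \eqref{eq:inverse}, $\sum_j \| w_j \|_\alpha^2 \leq C l_h \| u \|_\alpha^2$.
It remains to bound $\sum_j \| 1_{Q_j} u \|_\alpha^2$, and for $\alpha > -1$ this is \eqref{eq:cut}.

Let $\alpha = -1$, and put $\delta = 1/(2 + l_h)$ and $\alpha' = -1 + \delta$, so that $t_{\alpha'} \leq C l_h$.
The function $\max \{ |s|^{-\delta} - 2^{-\delta}, 0 \}$ is convex and nonincreasing for $s > 0$.
It is thus a mixture of tent functions and a positive semidefinite kernel.
By \eqref{eq:lines}, $\| w \|_{-1}^2 \leq 2 \| w \|_{\alpha'}^2$ for every step function $w$ supported in the unit ball.
On the other hand, $|\xi|^{\alpha'} \leq h^{-\delta} (|\xi|^{-1} + h)$ and $h^{-\delta} \leq \mathrm{e}$.
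Hence, \eqref{eq:fourier} and \eqref{eq:inverse} give $\| u \|_{\alpha'} \leq C \| u \|_{-1}$.
Now, \eqref{eq:cut} for $\alpha'$ yields $\sum_j \| 1_{Q_j} u \|_{-1}^2 \leq C l_h^2 \| u \|_{-1}^2$.
\end{proof}

\subsection{The single-layer operator on polyhedral surfaces.}
Let $\Gamma$ be a finite union of closed convex polygons in the unit ball of $\R^3$, called faces, any two of which meet at most in an edge or a vertex.
Mesh each face as in Section~\ref{sec:quasi} with $d = 2$.
Number the cells face by face, and along one direction within each face.
Let $\bA$ be the Galerkin matrix of
\begin{align*}
	V(u,v) = \iint_{\Gamma \times \Gamma} \frac{u(x) v(y)}{|x-y|} \, dS_x \, dS_y, \qquad \| u \|_V^2 = V(u,u).
\end{align*}

\begin{theorem} \label{th:bem}
For all $\omega \in [1,2]$, we have $\eta \leq C |\log h|^6$, where $C$ depends only on $\Gamma$ and $\rho$.
\end{theorem}
\begin{proof}
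On a single face, $V$ is the form $E_{-1}$ with $d = 2$, and Theorem~\ref{th:quasi} applies.
So let there be several faces, and put $l = |\log h|$.
We use the standard relations
\begin{align}
	\| \nabla \varphi_u \|_{L^2}^2 = 4 \pi \| u \|_V^2, \qquad \left| \int_\Gamma u g \, dS \right| \leq C \| u \|_V \| \nabla g \|_{L^2},
	\label{eq:energy}
\end{align}
where $\varphi_u (x) = \int_\Gamma u(y) |x-y|^{-1} \, dS_y$ and $g \in \dot{H}^1 (\R^3)$.

For a face $F$ with relative boundary $\partial F$, let $\Gamma'$ be the union of the other faces.
Hoffman's error bound for intersections of polyhedra, together with compactness for disjoint faces, gives
\begin{align}
	\dist (x, F) + \dist (x, \Gamma') \geq c \dist (x, \partial F), \qquad x \in \R^3.
	\label{eq:angle}
\end{align}
In particular, for a small $c$, the three-dimensional balls of radius $ch$ about the points $p_i$ are disjoint, and each meets $\Gamma$ only in its own cell.
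Testing \eqref{eq:energy} with bumps of height $u_i$ in these balls gives $h \| u \|_{L^2}^2 \leq C \| u \|_V^2$, as in \eqref{eq:inverse}.
Hence, $\lambda_{\min} (\bD^{-1} \bA) \geq c$.

Next, we prove the face estimate, familiar from substructuring,
\begin{align}
	\| 1_F u \|_V \leq C l \, \| u \|_V.
	\label{eq:face}
\end{align}
Put $\varphi = \varphi_{1_F u}$ and
\begin{align*}
	\chi(x) = \frac{\dist (x, \Gamma')}{\max \{ h, \, \dist (x, F) + \dist (x, \Gamma') \}}.
\end{align*}
Then, $0 \leq \chi \leq 1$ and $\chi = 0$ on $\Gamma'$.
By \eqref{eq:angle}, $|\nabla \chi| \leq C / (h + \dist (x, \partial F))$, and $w = (1 - \chi) 1_F u$ is supported in strips of width $Ch$ along the edges of $F$.
As in \eqref{eq:slab}, $\| w \|_V^2 \leq C h l \| u \|_{L^2}^2 \leq C l \| u \|_V^2$.

We also have $\| \varphi \nabla \chi \|_{L^2} \leq C l \| \nabla \varphi \|_{L^2}$.
For $|x| \geq 2$, this follows from Hardy's inequality $\| \varphi / |x| \|_{L^2} \leq 2 \| \nabla \varphi \|_{L^2}$.
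For $|x| \leq 2$, multiply $\varphi$ by a smooth cutoff equal to $1$ there and supported in $|x| \leq 3$.
By Hardy's inequality, the product $g$ satisfies $\| \nabla g \|_{L^2} \leq C \| \nabla \varphi \|_{L^2}$.
In each plane perpendicular to an edge of $F$, let $r$ be the distance to the line of that edge, and apply Leray's inequality on the disk $r < 5$,
\begin{align*}
	\int \frac{g^2}{r^2 \log^2 (5/r)} \leq 4 \int |\nabla g|^2.
\end{align*}
Since $r \log (5/r) \leq C l (h + r)$, integration along the line and summation over the edges give the assertion.

Therefore, by \eqref{eq:energy},
\begin{align*}
	\| 1_F u \|_V^2 = \int_\Gamma u \chi \varphi \, dS + V(w, 1_F u) \leq C l \, \| u \|_V \| 1_F u \|_V,
\end{align*}
which is \eqref{eq:face}.

Finally, split $\bK$ into blocks by faces.
Theorem~\ref{th:quasi} bounds the diagonal blocks, and the other blocks agree with those of $\bA$ up to sign.
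Hence,
\begin{align*}
	|\bu^\T \bK \bv| \leq C l \sum_{F, F'} \| 1_F u \|_V \| 1_{F'} v \|_V \leq C l^3 \| u \|_V \| v \|_V,
\end{align*}
and \eqref{eq:eta} completes the proof.
\end{proof}

\subsection{A lower bound on the number of SSOR steps.}
A large condition number may come from a few outlying eigenvalues, which CG removes quickly.
The next theorem shows that the gap between the two splittings also occurs in the work.

\begin{theorem} \label{th:steps}
Let $d = 1$, $0 < \alpha \leq 1/2$, and let $\bA$ be the Galerkin matrix for $n$ adjacent cells of equal length in their natural order.
Then, $c n^\alpha \leq \kJ \leq C n^\alpha$.
For each $\omega \in (0,2)$, there is an initial error $\be_0$ such that CG and MINRES with $\ell$ SSOR inner iterations have
\begin{align*}
	\| \be_k \|_{\bA} > \tfrac12 \| \be_0 \|_{\bA} \qquad \text{whenever } k \ell < c \, \kJ^{1/4}.
\end{align*}
The constants depend only on $\alpha$.
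\end{theorem}
\begin{proof}
Scale so that $\bD = \bI$, and write $\asymp$ for two-sided bounds with constants depending only on $\alpha$.
By the proof of Lemma~\ref{lm:line}, $\bA$ and $\bK$ are Toeplitz matrices with the symbols
\begin{align*}
	f(\xi) = c_0 \sin^2 \frac{\xi}{2} \sum_{j \in \mathbb{Z}} |\xi + 2\pi j|^{\alpha-2}
	\quad \text{and} \quad
	\pm \mathrm{i} \, t_\alpha c_0 \sin^2 \frac{\xi}{2} \sum_{j \in \mathbb{Z}} \frac{\sgn (\xi + 2\pi j)}{|\xi + 2\pi j|^{2-\alpha}},
\end{align*}
where $c_0 > 0$.
On $[-\pi, \pi]$, the symbol $r$ of $\bR = (\bA + \bK)/2$ satisfies $2 \operatorname{Re} r = f$, $|r| \asymp f \asymp |\xi|^\alpha$, and $|r'| \leq C |\xi|^{\alpha-1}$.
Hence, for $0 \leq \xi \leq \pi$ and $|s| \leq \pi$,
\begin{align}
	|r(\xi + s) - r(\xi)| \leq C \min \{ |s|^\alpha, \, \xi^{\alpha-1} |s| \}.
	\label{eq:modulus}
\end{align}

Let $\bv \in \mathbb{C}^n$ be the unit vector proportional to $(\mathrm{e}^{\mathrm{i} j \xi} \sin \frac{\pi j}{n+1})_{j=1}^n$.
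Parseval's identity for the differences of the sine window shows that the squared modulus of the Fourier series of $\bv$ has second moment at most $C/n^2$ about $\xi$.
Put $m = \sigma/2 + r(\xi)$, $\mathbf{p} = (\bM - m \bI) \bv$, and $\mathbf{q} = (\bM^\T - \bar{m} \bI) \bv$.
By \eqref{eq:modulus} and Jensen's inequality,
\begin{align*}
	\| \mathbf{p} \|_2, \ \| \mathbf{q} \|_2 \leq \epsilon(\xi) := C \min \{ n^{-\alpha}, \, \xi^{\alpha-1} / n \}.
\end{align*}
Note that $\bA \bv = f(\xi) \bv + \mathbf{p} + \mathbf{q}$.
Taking $\xi = 0$ gives $\lambda_{\min} (\bA) \leq C n^{-\alpha}$.
Conversely, the Fourier series of a unit vector is bounded by $\sqrt{n}$, so that at most the fraction $1/\pi$ of its energy lies in $|\xi| \leq 1/n$.
Hence, $\lambda_{\min} (\bA) \asymp n^{-\alpha}$.
Since $1 \leq \lambda_{\max} (\bA) \leq \max f$, we have $\kJ \asymp n^\alpha$.
The symmetric part of $\bM$ also gives $\| \bM^{-1} \|_2 \leq \min \{ 2/\sigma, C n^\alpha \}$.

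Let $\bB$ be as in \eqref{eq:B}, and put $g(\xi) = \sigma f(\xi) / |m|^2 \asymp \sigma \xi^\alpha / (\sigma + \xi^\alpha)^2$.
From $\bM^{-1} \bv = (\bv - \bM^{-1} \mathbf{p}) / m$ and $\bM^{-\T} \bv = (\bv - \bM^{-\T} \mathbf{q}) / \bar{m}$, we obtain
\begin{align*}
	\bB \bv - g \bv = - g \bM^{-1} \mathbf{p} + [\sigma \bM^{-1} (\mathbf{p} + \mathbf{q}) - \bB \mathbf{q}] / \bar{m}.
\end{align*}
Here, $g |m| \leq 2 \sigma$ and $0 \preceq \bB \preceq \sigma (\bM^{-1} + \bM^{-\T})$.
Thus, the symmetric matrix $\bB$ has an eigenvalue whose distance from $g(\xi)$ is at most
\begin{align}
	6 \sigma \| \bM^{-1} \|_2 \, \epsilon(\xi) / |m|.
	\label{eq:near}
\end{align}

Put $\xi_0 = n^{-1/2}$ and $g_0 = g(\xi_0)$.
If $\sigma \geq \xi_0^\alpha$, let $\xi$ run over $[0, \xi_0]$.
Then, $g(0) = 0$, $g_0 \asymp n^{-\alpha/2} / \sigma$, and \eqref{eq:near} is at most $C n^{-\alpha} / \sigma$.
If $\sigma < \xi_0^\alpha$, let $\xi$ run over $[\xi_0, \pi]$.
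Then, $g(\pi) \leq C \sigma$, $g_0 \asymp \sigma n^{\alpha/2}$, and \eqref{eq:near} is at most $C \sigma n^{\alpha} / (n \xi) \leq C \sigma$, because $\alpha \leq 1/2$.
In both cases, by the continuity of $g$, every point of $[0, g_0]$ is within $\delta g_0$ of an eigenvalue of $\bB$, where $\delta = C n^{-\alpha/2}$.
Hence, every point of $[0, (1+\delta) g_0]$ is within $2 \delta g_0$ of an eigenvalue in this interval.

Let $p$ be a polynomial of degree $N$ with $p(0) = 1$ and $|p| \leq 1/2$ on the spectrum of $\bB$.
Let $P \geq 1$ be the maximum of $|p|$ on $[0, (1+\delta) g_0]$.
Markov's inequality gives $P \leq \frac12 + 4 \delta N^2 P$, and so $N \geq (8 \delta)^{-1/2} \geq c \kJ^{1/4}$.

The matrix $\Cs \bA$ is self-adjoint in the $\bA$-inner product and has the spectrum of $\bB$.
For a given degree, there is an initial error for which $\min_p \| p(\Cs \bA) \be_0 \|_{\bA} / \| \be_0 \|_{\bA}$ equals the minimum of $\max |p|$ on the spectrum, both minima being subject to $p(0) = 1$ \cite{Greenbaum}.
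Choose this error for the largest degree below $(8\delta)^{-1/2}$.
Since $\Cs^{(\ell)} \bA = \bI - (\bI - \Cs \bA)^\ell$, both methods have $\be_k = p(\Cs \bA) \be_0$ with $p(0) = 1$ and $\deg p \leq k \ell$.
This completes the proof.
\end{proof}

The exponent $1/4$ is sharp.
Indeed, whenever $\eta$ is bounded, \eqref{eq:limit} and \eqref{eq:CG} show that CG halves the error in $O(\kJ^{1/4})$ SSOR steps for a suitable $\omega$.

\section{Application to least squares problems.} \label{sec:LS}
We turn to $\min_{\boldsymbol{x}} \| \boldsymbol{b} - A \boldsymbol{x} \|_2$, where $A \in \R^{m \times n}$ has no zero column, and set $\bA = A^\T \! A$.
Both sweeps in \eqref{eq:two} can be performed on the columns of $A$ without forming $A^\T \! A$, as in the NR-SOR method \cite{BjorckElfving, MH2013}.
For $\omega \in (0,2)$, Theorem~\ref{th:avg} provides the definiteness required in \cite[Theorem~3.1]{Morikuni}.
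Thus, CGLS, LSQR, and LSMR with averaged inner iterations reach a least squares solution for every rank of $A$.

In X-ray tomography, the unknowns are the values of an image $u$ on the cells of a mesh as in Section~\ref{sec:quasi}, with $d \geq 2$.
Pixels or voxels in raster order are an example.
Each row of $A$ is a weighted integral of $u$ along a ray.
By \eqref{eq:lines}, complete data satisfy $\int (\int_X u)^2 \, dX = \| u \|_{-1}^2$.
We say that the sampling is stable if
\begin{align}
	c_1 \| u \|_{-1}^2 \leq \| A \bu \|_2^2 \leq c_2 \| u \|_{-1}^2 \quad \text{for all } \bu \in \R^n,
	\label{eq:stable}
\end{align}
where $c_1 > 0$.
This implies that $A$ has full column rank.

\begin{theorem} \label{th:LS}
Assume \eqref{eq:stable}, and let $\omega \in [1,2]$, $\ell \in \mathbb{N}$, and $\varepsilon \in (0,1)$.
Let $\boldsymbol{x}_*$ be the least squares solution.
For all $\boldsymbol{b}$ and $\boldsymbol{x}_0$, CGLS and LSQR with $\ell$ averaged NR-SOR inner iterations reduce $\| A (\boldsymbol{x}_k - \boldsymbol{x}_*) \|_2$ by $\varepsilon$ within
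\begin{align*}
	C |\log h|^3 \log (2/\varepsilon)
\end{align*}
iterations, and within $C |\log h| \log (2/\varepsilon)$ iterations if $c_1 = c_2$.
Here, $C$ depends only on $d$, $\rho$, and $c_2/c_1$.
If the cells cover a fixed positive volume, then NR-SSOR inner iterations satisfy \eqref{eq:ssorh} with $\beta = 1$.
\end{theorem}
\begin{proof}
Both methods are equivalent to CG for the normal equations.
Combine \eqref{eq:CG} with Theorem~\ref{th:equiv}, or with Theorem~\ref{th:quasi} if $c_1 = c_2$.
The equivalence \eqref{eq:stable} changes $\kJ$ by at most the factor $(c_2/c_1)^2$, so that \eqref{eq:ssorh} remains valid.
\end{proof}

\section{Application to minimum-norm solution problems.} \label{sec:minnorm}
For the minimum-norm solution of a consistent system $A \boldsymbol{x} = \boldsymbol{b}$, set $\bA = A A^\T$.
An SOR sweep is then a sweep of Kaczmarz's method, and CGNE with SSOR is the method of Bj\"orck and Elfving \cite{BjorckElfving}.
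We treat the parallel-beam model in which Hamaker and Solmon \cite{HamakerSolmon} analyzed Kaczmarz's method.
There, taking the views in their natural order is known to give slow convergence.

Let the image be a polynomial of degree at most $q$ on the unit disk, written in an orthonormal basis for the normalized area measure.
Take $p \geq 2$ directions $\vartheta_j = (\cos \frac{\pi j}{p}, \sin \frac{\pi j}{p})$, $0 \leq j < p$.
The $j$th view determines, and is determined by, the inner products of the image with $U_{s-1} (x \cdot \vartheta_j)$, $1 \leq s \leq q+1$, where $U_{s-1}$ is the Chebyshev polynomial of the second kind.
These functions form the rows of $A$, ordered view by view.
Rows with different $s$ are orthogonal, and those with a fixed $s$ have the Gram matrix \cite{LoganShepp, HamakerSolmon}
\begin{align}
	\bG_s = \left( \frac{1}{s} U_{s-1} \Big( \cos \frac{\pi (i-j)}{p} \Big) \right)_{i,j} = \left( \frac{1}{s} \sum_{k=0}^{s-1} \mathrm{e}^{\mathrm{i} \pi (2k - s + 1)(i-j)/p} \right)_{i,j}.
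	\label{eq:gram}
\end{align}
Thus, $\bA$ and both preconditioners decouple into blocks of order $p$.
The rank of $\bG_s$ is $\min \{ s, p \}$, so that $\bA$ is singular and $\gamma$ is not defined.

\begin{theorem} \label{th:radon}
For this problem, the following hold.
\begin{enumerate}
	\item For $\omega = 1$ and all $q$, we have $\eta \leq C \log^2 p$ with an absolute constant $C$.
	Hence, for $\boldsymbol{b} \in \mathcal{R}(A)$ and $\boldsymbol{x}_0 \in \mathcal{R}(A^\T)$, CGNE with averaged inner iterations reduces the Euclidean distance to the minimum-norm solution by $\varepsilon$ in $O(\log p \, \log (2/\varepsilon))$ iterations.
	\item If $q \geq p-1$, then $\kappa(\Cs \bA) \geq \sqrt{p} / (8 \pi^2)$ for all $\omega \in (0,2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first statement, consider one block $\bG = \bG_s$, and put $\zeta = \mathrm{e}^{2\pi \mathrm{i}/p}$.
A diagonal unitary similarity preserves triangular parts and turns \eqref{eq:gram} into the circulant matrix $(s^{-1} \sum_{k<s} \zeta^{k(i-j)})_{i,j}$.
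Transposes become conjugate transposes.
The eigenvectors are $\mathbf{f}_b = p^{-1/2} (\zeta^{bj})_j$, $0 \leq b < p$, and the eigenvalue of $\mathbf{f}_b$ is $p/s$ times the number of $k \in \{0, \dots, s-1\}$ congruent to $b$ modulo $p$.
If $s \geq p$, the eigenvalues lie in $[1/2, 2]$, and Lemma~\ref{lm:bisect} and \eqref{eq:eta} give the bound.

Let $s < p$.
Write matrices in the basis $(\mathbf{f}_b)$, with the first block for $b < s$ and the second for $b \geq s$.
Then, $\bG$ is $p/s$ times the projection onto the first block.
By the second statement of Theorem~\ref{th:avg}, $4 \Ca \succeq \bM^{-*} \bG \bM^{-1}$.
The leading block of $\bM^{-1}$ is the inverse of $\mathbf{Z} = \bM_{11} - \bM_{12} \bM_{22}^{-1} \bM_{21}$.
Therefore,
\begin{align}
	\eta \leq 4 (s/p)^2 \| \mathbf{Z} \|_2^2.
	\label{eq:schur}
\end{align}
Lemma~\ref{lm:bisect} gives $\| \bM_{11} \|_2 \leq C (p/s) \log p$.
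Since $\bM + \bM^* = \bI + \bG$ is block diagonal, $\bM_{21} = - \bM_{12}^*$.

Put $z_j = (1 - \zeta^j)^{-1} = \frac12 + \frac{\mathrm{i}}{2} \cot \frac{\pi j}{p}$.
For $b \geq s$, summing the geometric series $\sum_{j=0}^{i} \zeta^{k(i-j)} \zeta^{bj}$ gives
\begin{align*}
	s \bM \mathbf{f}_b = \sum_{k<s} z_{b-k} \mathbf{f}_k + \mu_b \mathbf{f}_b, \qquad \mu_b = \sum_{k<s} z_{k-b}.
\end{align*}
Hence, $\bM_{22}$ is diagonal, and
\begin{align}
	\| \bM_{12} \bM_{22}^{-1} \bM_{21} \|_2 \leq \frac{1}{s} \sum_{b \geq s} \frac{1}{|\mu_b|} \sum_{k<s} |z_{b-k}|^2.
	\label{eq:coupling}
\end{align}

Let $t \geq 1$ be the cyclic distance from $b$ to $\{0, \dots, s-1\}$.
If $b$ and $k$ have cyclic distance $j$, then $|z_{b-k}| \leq p/(4j)$.
Thus, $\sum_{k<s} |z_{b-k}|^2 \leq C p^2 s / [t (t+s)]$.
We also have $|\mu_b| \geq ps / [8 (t+s)]$.
For $t + s \geq p/4$, this follows from $\operatorname{Re} \mu_b = s/2$.
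Otherwise, it follows from
\begin{align*}
	|\operatorname{Im} \mu_b| = \frac12 \sum_{j=t}^{t+s-1} \cot \frac{\pi j}{p} \geq \frac12 \sum_{j=t}^{t+s-1} \frac{p}{4j}.
\end{align*}
Each value of $t$ occurs for at most two indices $b$.
Hence, \eqref{eq:coupling} is at most $C (p/s) \sum_{t \leq p} 1/t$, and \eqref{eq:schur} gives $\eta \leq C \log^2 p$.
The iteration bound follows from \eqref{eq:CG}, because the $\bA$-seminorm of the CG error is the Euclidean norm of the CGNE error.

For the second statement, put $\nu = \omega (2 - \omega)$.
Write a block as $\bG_s = \bF^\T \bF$, where $\bF$ has full row rank and unit columns $\mathbf{a}_j$.
For a unit vector $\mathbf{y}_0$, define $r_j = \mathbf{a}_j^\T \mathbf{y}_j$ and $\mathbf{y}_{j+1} = \mathbf{y}_j - \omega r_j \mathbf{a}_j$.
Then, $\| \mathbf{y}_j \|_2 \leq 1$ and $\bM^{-1} \bF^\T \mathbf{y}_0 = (\omega r_j)_j$, so that
\begin{align}
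	\mathbf{y}_0^\T \bF \Cs \bF^\T \mathbf{y}_0 = \nu \sum_{j<p} r_j^2.
	\label{eq:loss}
\end{align}
The block $\bG_p = \bI$ gives the eigenvalue $\nu$ of $\Cs \bA$.
The block $\bG_1$ has $|r_j| = |1-\omega|^j$ and gives the eigenvalue $1 - (1-\nu)^p \geq \frac12 \min \{ 1, p\nu \}$.
If $\nu \leq p^{-1/2}$, the ratio of these two eigenvalues is at least $\sqrt{p}/2$.

If $\nu > p^{-1/2}$, the largest eigenvalue is at least $1/2$.
In the block $\bG_2$, take $\mathbf{a}_j = \vartheta_j$ and $\mathbf{y}_0 \perp \vartheta_0$.
Then, $r_0 = 0$ and $|r_{j+1}| \leq |1-\omega| |r_j| + \pi/p$, so that $|r_j| \leq 2\pi / (p\nu)$.
By \eqref{eq:loss}, there is a positive eigenvalue not exceeding $4\pi^2 / (p\nu) \leq 4\pi^2 / \sqrt{p}$.
\end{proof}

\section{Conclusions.} \label{sec:conc}
We compared two symmetric splittings built from the same SOR sweeps.
For SPD matrices, composing the sweeps can at best take the square root of the condition number, up to a logarithm.
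Averaging them gives mesh-independent convergence for piecewise constant discretizations of $(-\Delta)^{\alpha/2}$, $0 < |\alpha| < 1$, on all lexicographically ordered tensor-product meshes.
It gives polylogarithmic bounds for the boundary integral and tomographic problems considered above, including a rank-deficient one.

The upper bounds depend on the stated orderings, and we do not claim that the powers of the logarithms are optimal.
We did not treat positive orders on unstructured meshes, rounding errors, or the cost of the sweeps when a dense matrix is stored in compressed form.

\begin{thebibliography}{99}

\bibitem{Adams}
\textsc{L.~Adams}, {\em $m$-step preconditioned conjugate gradient methods}, SIAM J. Sci. Stat. Comput., 6 (1985), pp.~452--463.

\bibitem{AxelssonBarker}
\textsc{O.~Axelsson and V.~A. Barker}, {\em Finite Element Solution of Boundary Value Problems: Theory and Computation}, Academic Press, Orlando, FL, 1984.

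\bibitem{Ayuso}
\textsc{B.~Ayuso de Dios, A.~T. Barker, and P.~S. Vassilevski}, {\em A combined preconditioning strategy for nonsymmetric systems}, arXiv:1208.4544.

\bibitem{Barakitis}
\textsc{N.~Barakitis, S.-E. Ekstr\"om, and P.~Vassalos}, {\em Preconditioners for fractional diffusion equations based on the spectral symbol}, arXiv:1912.13304.

\bibitem{BjorckElfving}
\textsc{{\AA}.~Bj\"orck and T.~Elfving}, {\em Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations}, BIT, 19 (1979), pp.~145--163.

\bibitem{Borthagaray}
\textsc{J.~P. Borthagaray, R.~H. Nochetto, S.~Wu, and J.~Xu}, {\em Robust BPX preconditioner for fractional Laplacians on bounded Lipschitz domains}, Math. Comp., 92 (2023), pp.~2439--2473.

\bibitem{Edelman}
\textsc{A.~Edelman and W.~F. Mascarenhas}, {\em On Parlett's matrix norm inequality for the Cholesky decomposition}, Numer. Linear Algebra Appl., 2 (1995), pp.~243--250.

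\bibitem{ErvinRoop}
\textsc{V.~J. Ervin and J.~P. Roop}, {\em Variational formulation for the stationary fractional advection dispersion equation}, Numer. Methods Partial Differential Equations, 22 (2006), pp.~558--576.

\bibitem{Gimperlein}
\textsc{H.~Gimperlein, J.~Stocek, and C.~Urz\'ua-Torres}, {\em Optimal operator preconditioning for pseudodifferential boundary problems}, arXiv:1905.03846.

\bibitem{Greenbaum}
\textsc{A.~Greenbaum}, {\em Comparison of splittings used with the conjugate gradient algorithm}, Numer. Math., 33 (1979), pp.~181--193.

\bibitem{HamakerSolmon}
\textsc{C.~Hamaker and D.~C. Solmon}, {\em The angles between the null spaces of X rays}, J. Math. Anal. Appl., 62 (1978), pp.~1--23.

\bibitem{HolstVandewalle}
\textsc{M.~Holst and S.~Vandewalle}, {\em Schwarz methods: To symmetrize or not to symmetrize}, SIAM J. Numer. Anal., 34 (1997), pp.~699--722.

\bibitem{Kaasschieter}
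\textsc{E.~F. Kaasschieter}, {\em Preconditioned conjugate gradients for solving singular systems}, J. Comput. Appl. Math., 24 (1988), pp.~265--275.

\bibitem{LoganShepp}
\textsc{B.~F. Logan and L.~A. Shepp}, {\em Optimal reconstruction of a function from its projections}, Duke Math. J., 42 (1975), pp.~645--659.

\bibitem{Morikuni}
\textsc{K.~Morikuni}, {\em Inner-iteration preconditioning with a symmetric splitting matrix for rank-deficient least squares problems}, arXiv preprint, 2015.

\bibitem{MH2013}
\textsc{K.~Morikuni and K.~Hayami}, {\em Inner-iteration Krylov subspace methods for least squares problems}, SIAM J. Matrix Anal. Appl., 34 (2013), pp.~1--22.

\bibitem{MH2015}
\textsc{K.~Morikuni and K.~Hayami}, {\em Convergence of inner-iteration GMRES methods for rank-deficient least squares problems}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~225--250.

\bibitem{Oswald}
\textsc{P.~Oswald}, {\em On the convergence rate of SOR: A worst case estimate}, Computing, 52 (1994), pp.~245--255.

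\bibitem{RuggieroGalligani}
\textsc{V.~Ruggiero and E.~Galligani}, {\em An iterative method for large sparse linear systems on a vector computer}, Comput. Math. Appl., 20 (1990), pp.~25--28.

\bibitem{SteinbachWendland}
\textsc{O.~Steinbach and W.~L. Wendland}, {\em The construction of some efficient preconditioners in the boundary element method}, Adv. Comput. Math., 9 (1998), pp.~191--216.

\bibitem{Strichartz}
\textsc{R.~S. Strichartz}, {\em Multipliers on fractional Sobolev spaces}, J. Math. Mech., 16 (1967), pp.~1031--1060.

\bibitem{White}
\textsc{R.~E. White}, {\em Multisplitting of a symmetric positive definite matrix}, SIAM J. Matrix Anal. Appl., 11 (1990), pp.~69--82.

\bibitem{Widlund}
\textsc{O.~Widlund}, {\em A Lanczos method for a class of nonsymmetric systems of linear equations}, SIAM J. Numer. Anal., 15 (1978), pp.~801--812.

\end{thebibliography}
\end{document}
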